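# The exact minimax risk for the regularity of latent volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how precisely the regularity $\alpha$ of a stochastic volatility can be recovered from $n$ high-frequency prices, when its mean squared increments at lag $s$ are only known to lie between $cs^{2\alpha}$ and $Cs^{2\alpha}$. For this model Bibinger (2024) states the minimax lower bound $n^{-1/2+2\alpha}/\log n$, which leaves room for polynomial rates if $\alpha<1/4$. We first show that the minimax risk does not decrease at all. We then require that the two-sided bound also holds for time averages along the path. Now every $\alpha\in(0,1)$ can be estimated, and the minimax error is asymptotically $(1+2\alpha)\log(C/c)/(4\log n)$. If volatility is independent of the Brownian motion driving the price, it is $\max(2,1+4\alpha)\log(C/c)/(8\log n)$. Both constants are attained adaptively.

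## 1 Introduction

Volatility is never observed, so every statement about its fine structure has to be extracted from prices. Opinions on this structure have changed over time. Comte and Renault (1998) modelled log-volatility by a fractional process with Hurst exponent above $1/2$. Twenty years later, Gatheral et al. (2018) reported exponents near $0.1$ and made *rough volatility* a field of its own.

Within fractional models the statistical picture is clear. The optimal rate for the Hurst exponent $\alpha$ is $n^{-1/(4\alpha+2)}$. This was shown for $\alpha>1/2$ by Rosenbaum (2008), building on Gloter and Hoffmann (2007), and in the rough case by Chong et al. (2024). A Hurst exponent, however, fixes a whole dependence structure. For many purposes, such as tuning a spot volatility estimator, only the *regularity* matters.

Bibinger (2024, Theorem 2) asks what can be learnt about regularity alone, under a two-sided Hölder condition in quadratic mean. Adapting a construction of Bibinger et al. (2017), he gives the lower bound $n^{-1/2+2\alpha}/\log n$ and concludes that consistency requires $\alpha<1/4$. No matching estimator is given.

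Other work outside fractional models addresses neighbouring questions. Chong and Todorov (2025) test semimartingale volatility against rough volatility. Han and Schied (2023) estimate a roughness exponent from the integrated variance. Cont and Das (2026) obtain a logarithmic error bound for a directly observed path, under two-sided bounds on power variations. Two-sided conditions also appear as self-similarity in the theory of adaptive confidence bands, see Giné and Nickl (2010), Bull (2012) and Armstrong (2021). There, too, smoothness is needed to precision $1/\log n$, and the constants in the condition matter.

We replace the lower bound by the exact minimax risk. Theorem 1 does so in the original model. Theorem 2 gives the sharp asymptotic constant once the regularity is visible along the path, with and without leverage. Section 2 sets up the model, Section 3 presents the results and the estimator, and Section 4 gives an outlook. The proofs are in Sections 5–7.

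## 2 Elements of the statistical model

We observe the log-price
$$X_t=\int_0^t\mu_u\,du+\int_0^t\sigma_u\,dW_u\tag{1}$$
at times $t_j=j/n$, $0\le j\le n$. Here $W$ is an $(\mathcal F_t)$-Brownian motion, and $\mu$ and $\sigma>0$ are progressively measurable. Write $I_j=[t_{j-1},t_j]$ and $\Delta_j^nX=X_{t_j}-X_{t_{j-1}}$. Fix $\mathcal A=[\alpha_1,\alpha_2]\subset(0,1)$ with $\alpha_1<\alpha_2$, fix $0<c<C$, and put $\bar c=\sqrt{cC}$.

**Assumption 1.** We have $\mathbb E[\mu_t^2+\sigma_t^4]\le B$ for all $t$, and for $0\le t\le t+s\le1$,
$$cs^{2\alpha}\le\mathbb E\big[(\sigma_{t+s}-\sigma_t)^2\big]\le Cs^{2\alpha}.\tag{2}$$

Condition (2) is the one of Bibinger (2024). It averages over paths, whereas the data come from a single path. The corresponding time average is
$$V_\sigma(s)=\frac1{1-s}\int_0^{1-s}(\sigma_{t+s}-\sigma_t)^2\,dt .$$

**Assumption 2.** For each $s\in(0,s_0]$ we have $\mathbb P\big(cs^{2\alpha}\le V_\sigma(s)\le Cs^{2\alpha}\big)\ge1-\varepsilon$.

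Let $\mathcal M_\alpha$ be the class of models satisfying Assumption 1, and $\mathcal P_\alpha$ the subclass also satisfying Assumption 2. Both allow arbitrary *leverage*, that is, dependence between $\sigma$ and $W$. Let $\mathcal P_\alpha^\perp\subset\mathcal P_\alpha$ consist of the models with $\sigma$ independent of $W$.

Assumption 2 is mild. Let $\sigma=e^G$, where $G$ is any continuous centred Gaussian process satisfying (2). A nonnegative Gaussian quadratic form $Q$ obeys $\mathbb P(Q\le x\mathbb EQ)\le\sqrt{ex}$, by its Laplace transform, and $V_\sigma\ge e^{-2\sup|G|}V_G$. Together with Gaussian moment bounds and Markov's inequality, this shows that for every $\varepsilon>0$ both assumptions hold with suitable constants.

For a family of classes $\mathcal Q=(\mathcal Q_\alpha)$ and a level $p\in(0,1/2)$, we measure the minimax risk by
$$R_n(\mathcal Q)=\inf\Big\{r>0:\ \text{some }\hat\alpha_n\text{ satisfies }\sup_{\alpha\in\mathcal A}\sup_{\mathbb P\in\mathcal Q_\alpha}\mathbb P(|\hat\alpha_n-\alpha|>r)\le p\Big\}.$$

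Throughout, $K$ is a generic constant and $\|\cdot\|_q$ is the $L^q(\mathbb P)$-norm. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The standard normal cdf and density are $\Phi$ and $\varphi$.

## 3 How well can the regularity be recovered?

Under (2) alone, no estimator improves on the midpoint of $\mathcal A$.

**Theorem 1.** *For $B$ sufficiently large, $R_n(\mathcal M)=(\alpha_2-\alpha_1)/2$ for every $n$. This remains true if $c=C$, and if $X$ and $\sigma$ are observed continuously.*

The lower bound $n^{-1/2+2\alpha}/\log n$ is thus replaced by a constant, also for $\alpha<1/4$. The earlier proof uses i.i.d. perturbations of volatility, which meet the lower inequality in (2) only at lags of order $1/n$. All our hypotheses satisfy (2) at every lag.

The reason behind Theorem 1 is that a typical path need not exhibit the regularity in (2). Assumption 2 removes this obstacle. Define
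$$\gamma(\alpha)=\begin{cases}1/(1+2\alpha)&\text{for }\mathcal P,\\ \min\{1,\,2/(1+4\alpha)\}&\text{for }\mathcal P^\perp,\end{cases}\qquad\quad\kappa(\alpha)=\frac{\log(C/c)}{4\gamma(\alpha)}.$$

**Theorem 2.** *Let $0<3\varepsilon<p<1/2$. Let $B$ be sufficiently large and $s_0$ sufficiently small, depending only on $c,C,\mathcal A,\varepsilon$. Then*
$$R_n(\mathcal P)\sim\frac{1+2\alpha_2}{4}\,\frac{\log(C/c)}{\log n},\qquad R_n(\mathcal P^\perp)\sim\frac{\max(2,1+4\alpha_2)}{8}\,\frac{\log(C/c)}{\log n}.\tag{3}$$
*More precisely, the following holds for $\mathcal Q\in\{\mathcal P,\mathcal P^\perp\}$ and every $x>0$.*

*(i) For any $B$ and $s_0$, the estimator $\hat\alpha_n$ defined below satisfies*
$$\limsup_{n\to\infty}\ \sup_{\alpha\in\mathcal A}\sup_{\mathbb P\in\mathcal Q_\alpha}\mathbb P\big(|\hat\alpha_n-\alpha|\log n>\kappa(\alpha)+x\big)\le3\varepsilon .$$

*(ii) For every $\alpha_0\in\mathcal A$ and every neighbourhood $U$ of $\alpha_0$ in $\mathcal A$,*
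$$\liminf_{n\to\infty}\ \inf_{\tilde\alpha_n}\ \sup_{\alpha\in U}\sup_{\mathbb P\in\mathcal Q_\alpha}\mathbb P\big(|\tilde\alpha_n-\alpha|\log n>\kappa(\alpha_0)-x\big)\ge\tfrac12 .$$

Since $\kappa$ is nondecreasing, (i) and (ii) imply (3). The value $1/4$ is therefore no barrier to consistency. It is an elbow of the constant in the independent case, like the one for quadratic functionals in Bickel and Ritov (1988). Leverage strictly increases the risk at every $\alpha$.

The exponent $\gamma$ says that $n^{-\gamma(\alpha)}$ is the finest time scale on which the volatility can be examined. Consider the fluctuations below a scale $h$. The covariance matrix of their averages over the $I_j$ has operator norm $O(nh^{1+2\alpha})$ and squared Hilbert–Schmidt norm $O(n^2h^{1+4\alpha})$. For $\alpha>1/4$, independent fluctuations are invisible when the second quantity is small. With leverage, smallness of the first suffices for all $\alpha$, because a slight feedback from returns to volatility can erase the remaining trace.

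For the estimator, take $g\in(0,1]$ and put
$$m=\lceil n^{1-g}\rceil,\quad\ell=m/n,\quad N=\lfloor n/m\rfloor,\quad L=\lceil\log n\rceil,\quad h=L\ell .$$
Let $\bar Y_k$ be the mean of $Y_j=\sqrt{\pi n/2}\,|\Delta_j^nX|$ over $(k-1)m<j\le km$, and let $D_k=\bar Y_{k+L}-\bar Y_k$. Set
$$\hat V=\ell\sum_{k=1}^{N-L-1}D_kD_{k+1},\qquad\hat\alpha(g)=\frac{\log(\bar c/\hat V)}{2\log(1/h)}.$$
We project $\hat\alpha(g)$ onto $\mathcal A$ and set it to $\alpha_2$ if it is undefined. With $\iota=(\log n)^{-1/2}$, let $\hat g$ be the largest multiple of $\iota$ not exceeding $\gamma(\hat\alpha(1/3))-\iota$. Our estimator is $\hat\alpha_n=\hat\alpha(\hat g)$.

The logarithmic rate is enough for adaptive spot volatility estimation. Bibinger (2024) derives such a result under the hypothesis that a polynomially consistent estimator of $\alpha$ is available.

**Corollary 1.** *Let Assumption 1 hold, and let $s^{2\alpha}/V_\sigma(s)$ be bounded in probability as $s\to0$. Then $\check\alpha=\hat\alpha(1/3)$, computed with any positive number in place of $\bar c$, satisfies $\check\alpha-\alpha=O_{\mathbb P}(1/\log n)$. With $\hat k=\lceil n^{2\check\alpha/(2\check\alpha+1)}\rceil$ and fixed $t\in[0,1)$,*
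$$\frac n{\hat k}\sum_{j=\lfloor tn\rfloor+1}^{\lfloor tn\rfloor+\hat k}(\Delta_j^nX)^2-\sigma_t^2=O_{\mathbb P}\big(n^{-\alpha/(2\alpha+1)}\big).$$

> **Two classical transformations** enter the lower bound. If $x_j$ has a continuous conditional cdf $\Psi_j$ given the past, the variables $\Phi^{-1}(\Psi_j(x_j))$ are i.i.d. standard normal (Rosenblatt, 1952). If $Z=\int\phi\,dW$ with deterministic $\phi$ of unit $L^2$-norm, and $T$ is smooth with bounded derivative, then
> $$T(Z)=\mathbb E[T(Z)]+\int\mathbb E[T'(Z)\mid\mathcal F_t]\,\phi_t\,dW_t.\tag{4}$$
> This case of the Clark–Ocone formula underlies the embedding of Bass (1983). The first transformation makes returns look Gaussian. The second turns transformed returns back into a stochastic integral.

## 4 Outlook

Our results concern continuous prices without microstructure noise. Noise should coarsen the finest visible scale and so change the constant in (3). That constant vanishes as $C/c\to1$, and we have not studied how polynomial rates emerge in this limit. The sharp constant also uses knowledge of $\sqrt{cC}$, although the rate does not.

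## 5 Proof of Theorem 1

The midpoint of $\mathcal A$ gives the upper bound. For the lower bound, put
$$\mathsf I_\alpha=\int_0^\infty(1-\cos\lambda)\lambda^{-1-2\alpha}d\lambda,\qquad\mathsf J_\alpha=\int_0^\infty(1\wedge\lambda)^2\lambda^{-1-2\alpha}d\lambda .$$
Let $\Lambda$ have density $\mathsf J_\alpha^{-1}(1\wedge\lambda)^2\lambda^{-1-2\alpha}$, and let $\Theta$ be independent and uniform on $[0,2\pi]$. The process
$$\zeta_t=\frac{\cos(\Lambda t+\Theta)-\cos\Theta}{1\wedge\Lambda}$$
satisfies $|\zeta_t|\le2$ on $[0,1]$ and $\mathbb E[(\zeta_{t+s}-\zeta_t)^2]=s^{2\alpha}\mathsf I_\alpha/\mathsf J_\alpha$.

Choose $b$ so large that $q_\alpha=c\mathsf J_\alpha/(b^2\mathsf I_\alpha)\le q<1-2p$ on $\mathcal A$, for some $q$. Take $\mu=0$ and $\sigma_t=1+bU(2+\zeta_t)$, where $U$ is Bernoulli$(q_\alpha)$ and $U,\zeta,W$ are independent. The mean squared increment is exactly $cs^{2\alpha}$, so the model lies in $\mathcal M_\alpha$ if $B\ge(1+4b)^4$.

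For every $\alpha$, the law of $(X,\sigma)$ dominates $1-q$ times the law of $(W,1)$. If $r<(\alpha_2-\alpha_1)/2$, the events $\{|\hat\alpha_n-\alpha_i|\le r\}$, $i=1,2$, are disjoint. The two error probabilities hence sum to at least $1-q>2p$. ∎

## 6 Proof of Theorem 2(i) and Corollary 1

**Lemma 1.** *Under Assumption 1, let $L\ge2$, $h\le1/4$ and $\ell\ge n^{-\gamma(\alpha)}$. The exponent for $\mathcal P^\perp$ may be used if $\sigma$ is independent of $W$. Then*
$$\mathbb E|\hat V-V_\sigma(h)|\le Kh^{2\alpha}(L^{-\alpha}+h).$$

*Proof.* In the general case, the condition on $\ell$ means $m^{-1/2}\le\ell^\alpha$. Write
$$Y_j=\sigma_{t_{j-1}}+\epsilon_j+r_j,\qquad\epsilon_j=\sigma_{t_{j-1}}\big(\sqrt{\pi n/2}\,|\Delta_j^nW|-1\big).$$
The $\epsilon_j$ are martingale differences with bounded variance, and Itô's isometry gives $\|r_j\|_2\le K(n^{-\alpha}+n^{-1/2})$. For $t\in[(k-1)\ell,k\ell]$ and $k'\in\{k,k+1\}$ it follows that
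$$\|D_{k'}-(\sigma_{t+h}-\sigma_t)\|_2\le K\ell^\alpha.\tag{5}$$
By Cauchy–Schwarz, replacing $D_kD_{k+1}$ by $(\sigma_{t+h}-\sigma_t)^2$ costs $Kh^\alpha\ell^\alpha$. The boundary and the factor $1/(1-h)$ cost $Kh^{1+2\alpha}$. This proves the claim.

In the independent case, the condition on $\ell$ gives $n^{-1/2}\le(nm)^{-1/4}\le\ell^\alpha$. Put $\varsigma_j=(n\int_{I_j}\sigma^2)^{1/2}$ and write
$$Y_j=\varsigma_j+\epsilon_j+r_j,\qquad\epsilon_j=\varsigma_j\big(\sqrt{\pi/2}\,|Z_j|-1\big).$$
The $Z_j$ are i.i.d. standard normal and independent of $\sigma$, and $\|r_j\|_2\le Kn^{-1/2}$. Split $D_k=D_k^\varsigma+D_k^\epsilon+D_k^r$ accordingly. Since $|\varsigma_j-\sigma_t|^2\le n\int_{I_j}(\sigma_u-\sigma_t)^2du$, the bound (5) holds for $D^\varsigma+D^r$. It remains to treat the terms of $\hat V$ containing $D^\epsilon$.

Let $\bar\epsilon_k$ and $z_k$ be the block means of $\epsilon_j$ and $\varsigma_j^2$. Given $\sigma$, the $\bar\epsilon_k$ are independent and centred, with variance at most $Kz_k/m$. Moreover $\mathbb Ez_k^2\le B$.

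- The product $D_k^\epsilon D_{k+1}^\epsilon$ expands into four products of distinct blocks. Each of the four resulting sums has orthogonal terms. They contribute at most $K\ell N^{1/2}/m\le K(nm)^{-1/2}$.
- The products of $D^\epsilon$ and $D^r$ contribute at most $K(nm)^{-1/2}$, by Cauchy–Schwarz.
- Given $\sigma$, the sum of products of $D^\epsilon$ and $D^\varsigma$ is centred, with standard deviation at most $K\ell m^{-1/2}(\max_kz_k)^{1/2}(\sum_k(D_k^\varsigma)^2)^{1/2}$. Since $\mathbb E\max_kz_k\le(NB)^{1/2}$, it contributes at most $Kh^\alpha(nm)^{-1/4}$.

All three contributions are at most $Kh^\alpha\ell^\alpha$. ∎

*Proof of Theorem 2(i).* Let $g\in[1/4,\gamma(\alpha)]$ be deterministic. By Lemma 1 and Assumption 2, with probability at least $1-\varepsilon-o(1)$ we have $c-o(1)\le\hat Vh^{-2\alpha}\le C+o(1)$. On this event,
$$|\hat\alpha(g)-\alpha|\le\frac{\log(C/c)+o(1)}{4g\log n}.\tag{6}$$
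All $o(1)$ terms are uniform in $g$, $\alpha$ and the model.

Apply (6) with $g=1/3<\gamma(\alpha)$. As $\gamma$ is Lipschitz, on this event $|\gamma(\hat\alpha(1/3))-\gamma(\alpha)|<\iota/2$ for large $n$. Then $\hat g$ equals one of two deterministic numbers in $[\gamma(\alpha)-3\iota,\gamma(\alpha)]$. Apply (6) to both and take a union bound. ∎

*Proof of Corollary 1.* By Lemma 1, Markov's inequality and the hypothesis, $\log(\hat Vh^{-2\alpha})=O_{\mathbb P}(1)$. This is the first claim. It implies that $\log(\hat k/k_n)=O_{\mathbb P}(1)$ for $k_n=n^{2\alpha/(2\alpha+1)}$.

Now $n(\Delta_j^nX)^2$ is the sum of $n\int_{I_j}\sigma^2$, a martingale difference with bounded variance, and a term of order $n^{-1/2}$ in $L^1$. Also $\mathbb E|\sigma_u^2-\sigma_t^2|\le K|u-t|^\alpha$. For fixed $M$, Doob's inequality therefore bounds the expected maximal error over windows $k\in[k_n/M,Mk_n]$ by $K_M(k_n^{-1/2}+(k_n/n)^\alpha)$. ∎

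## 7 Proof of Theorem 2(ii)

Fix $\alpha\in(\alpha_1,\alpha_2)\setminus\{1/2\}$, an exponent $g>\gamma(\alpha)$, and $0<r<\frac14\log(C/c)$. For the class $\mathcal P$ we also take $g<1$. From now on,
$$h=n^{-g},\quad\delta=\frac r{g\log n},\quad a=h^\alpha,\quad\theta=nh^{1+2\alpha},\quad b=an^\nu,$$
where $\nu>0$ is a sufficiently small constant, and $n$ is large.

We construct driftless models in $\mathcal Q_\beta$, for both values $\beta=\alpha\pm\delta$, such that the total variation distance between the laws of the observations tends to zero. The events $\{|\tilde\alpha_n-\beta|<\delta\}$ are disjoint, so one of the two error probabilities is at least $1/2-o(1)$. Taking $\alpha$ near $\alpha_0$, $g$ near $\gamma(\alpha)$ and $r$ near $\frac14\log(C/c)$ then proves (ii).

For a process $U$, put $[U]=\sup_{t,s}s^{-\beta}\|U_{t+s}-U_t\|_2$. For an array, put $[U]=\max_{j,k}(k/n)^{-\beta}\|U_{j+k}-U_j\|_2$. Let $|U|_\infty$ be the essential supremum over outcomes and times. We repeatedly use
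$$[UU']\le|U|_\infty[U']+|U'|_\infty[U].$$
Since $n^\delta$ is bounded, $\alpha$ and $\beta$ are interchangeable at lags of at least $1/n$. In particular, $\max_j\|U_j\|_2=o(n^{-\alpha})$ implies $[U]\to0$.

### 7.1 Two reference volatilities

Let
$$f(\lambda)=\frac{\bar c}{2\mathsf I_\alpha}\lambda^{-1-2\alpha}(1\vee\lambda h)^{2(\alpha-\beta)}.$$
Let $G$ and $\xi$ be independent, continuous, centred Gaussian processes with $G_0=0$ and
$$\mathbb E[(G_{t+s}-G_t)^2]=2\int_0^{1/h}(1-\cos\lambda s)f(\lambda)\,d\lambda,\qquad\mathbb E[\xi_{t+s}\xi_t]=\int_{1/h}^\infty\cos(\lambda s)f(\lambda)\,d\lambda .$$
Both are $\mathcal F_0$-measurable, and hence independent of $W$. We fold $G$ into a bounded range by setting
$$\tau=1+\operatorname{dist}(G+H,4H\mathbb Z)\in[1,1+2H].$$
The law of $\tau$ is the same for both values of $\beta$.

**Lemma 2.** *There are $H$ and $s_0$, depending only on $c,C,\mathcal A,\varepsilon$, with the following property. If $|\sigma-\tau|_\infty\to0$ and $[\sigma-\tau-\xi]\to0$, then $\sigma$ satisfies Assumptions 1 and 2 with exponent $\beta$ and $B=(2+2H)^4$, for large $n$.*

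*Proof.* Let $\Upsilon(s)$ be the mean squared increment of $G+\xi$. Substitute $x=\lambda s$, and note that $(1\vee xh/s)/(1\vee h/s)$ lies between $1\wedge x$ and $1\vee x$. Dominated convergence gives, uniformly in $s\in(0,1]$,
$$\Upsilon(s)=\bar c\,s^{2\beta}(s\vee h)^{2(\alpha-\beta)}(1+o(1)).\tag{7}$$
The factor $\bar c(s\vee h)^{2(\alpha-\beta)}$ lies in $[\bar ce^{-2r},\bar ce^{2r}]\subset(c,C)$.

The increments of $\tau$ are at most those of $G$ in modulus. The moduli agree unless an odd multiple of $H$ lies between $G_t$ and $G_{t+s}$. Let $\pi(s)$ be the supremum over $t$ of the probability of this event. Chebyshev's inequality gives $\pi(s)\le2\bar c/H^2$. Since the density of $G_t$ is at most $K/y^2$ for $|y|\ge H/2$, we also have $\pi(s)\le K(s^{2\alpha_1}/x^2+x)$ for every $x>0$. Thus $\pi(s)\to0$ as $s\to0$, uniformly in $n$. By Cauchy–Schwarz, folding reduces the mean squared increment by at most $\sqrt{3\pi(s)}\,\Upsilon(s)$. Consequently
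$$\big(1-\sqrt{3\pi(s)}\big)\Upsilon(s)-o(s^{2\beta})\le\mathbb E[(\sigma_{t+s}-\sigma_t)^2]\le\Upsilon(s)+o(s^{2\beta}),\tag{8}$$
where $o(\cdot)$ refers to $n\to\infty$ and is uniform in $s$ and $t$.

The lag-$s$ increments of $G$ and of $\xi$ are stationary. Each has an autocovariance of the form
$$\varrho(u)=s^{2\beta}\int_0^\infty\cos(xu/s)\phi(x)\,dx,\qquad0\le\phi(x)\le\bar\phi(x)=K\min(x^{-\alpha_2},x^{-1-\alpha_1}).$$
Split $\phi$ at height $s^{-1/2}$ and apply Plancherel's identity to the bounded part. This gives
$$\int_{-1}^1\varrho^2\le Ks^{4\beta}\Big(s^{1/2}+\Big(\int(\bar\phi-s^{-1/2})_+\Big)^2\Big).$$
For $s\le1/2$, the variances of $V_G(s)$ and $V_\xi(s)$ are at most $K\int_{-1}^1\varrho^2$. Given $\tau$, the cross term in $V_{\tau+\xi}(s)$ has second moment at most $KV_\tau(s)(\int_{-1}^1\varrho^2)^{1/2}$. Together with the bound on the folding error and $[\sigma-\tau-\xi]\to0$, we obtain
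$$\mathbb E|V_\sigma(s)-\Upsilon(s)|\le(\omega(s)+o(1))s^{2\beta}.\tag{9}$$
Here $\omega(s)\to0$ as $s\to0$, and $\omega$ depends only on $c,C,\mathcal A,H$.

Choose $H$ with $\sqrt{6\bar c}/H<1-c/\bar c$. Choose $s_0\le1/2$ with $\omega\le\varepsilon(\bar c-c)/2$ on $(0,s_0]$. By (7)–(9) and Markov's inequality, there is $s_1>0$, depending on $r$, such that both assumptions hold at all lags $s\le s_1$ for large $n$. For $s\ge s_1$ we have $\Upsilon(s)/s^{2\beta}\to\bar c$ uniformly, and the choices of $H$ and $s_0$ cover these lags. ∎

Put
$$\bar\tau_j=\Big(n\int_{I_j}\tau^2\Big)^{1/2},\qquad\bar\xi_j=n\int_{I_j}\xi,\qquad u_j=\bar\xi_j/\bar\tau_j .$$
Increments of $\tau$, $\xi$, $\bar\tau$ and $\bar\xi$ at lag $s$ have $L^q$-norm at most $K_qs^\beta$. The variance of $\xi_t$ is $\bar c\,a^2/(4\beta\mathsf I_\alpha)$, and $f\le Kh^{1+2\alpha}$ on $[1/h,\infty)$. By Plancherel's identity, all covariance matrices of $(\bar\xi_j)$ have norm at most $K\theta$. Given $\tau$, the vector $u$ is therefore centred Gaussian, and its covariance $\Gamma$ satisfies
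$$\Gamma_{jj}\le Ka^2,\qquad\|\Gamma\|\le K\theta.\tag{10}$$

### 7.2 From returns back to continuous time

Fix a smooth, odd, $1$-Lipschitz function $\chi$ with $|\chi|\le2$ and $\chi(x)=x$ on $[-1,1]$. Write $\tilde x=b\chi(x/b)$. If $\|U\|_q\le K_qa$ for all $q$, then $\mathbb P(|U|>b)$ and $\|\tilde U-U\|_2$ decay faster than any power of $n$.

The next lemma lets us design the returns in discrete time. Let $Z_1,\dots,Z_n$ be i.i.d. standard normal and independent of $\mathcal F_0$.

**Lemma 3.** *Let $T_j(z)=S_jz+Q_j(z)$, where $Q_j$ is smooth and odd. Let $S_j$ and $Q_j$ be determined by $\mathcal F_0$ and $Z_1,\dots,Z_{j-1}$. Suppose that*

*(a) $|S-\bar\tau|_\infty\to0$ and $[S-\bar\tau-\bar\xi]\to0$;*

*(b) either all $Q_j$ vanish, or $\alpha<1/2$ and $|Q_j'|+|Q_j''|=o(n^{-\alpha})$ uniformly.*

*Then the $Z_j$ can be realised together with a continuous adapted $\sigma$ that satisfies the hypotheses of Lemma 2 and*
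$$\sqrt n\int_{I_j}\sigma\,dW=T_j(Z_j),\qquad1\le j\le n.$$
*If $Q=0$ and $S$ is $\mathcal F_0$-measurable, then $\sigma$ is $\mathcal F_0$-measurable.*

*Proof.* Let $\sigma^*=\tau+\tilde\xi$ and $\varsigma_j=(n\int_{I_j}\sigma^{*2})^{1/2}$. An increment of $\tilde\xi-\xi$ is at most twice that of $\xi$ in modulus, and it vanishes unless $|\xi|>b$ at an endpoint. Cauchy–Schwarz gives $[\tilde\xi-\xi]\to0$.

We have $|\varsigma_j-\bar\tau_j|\le2b$. For a function bounded below by $1/2$, the root mean square exceeds the mean by at most the variance. Applying this on $I_j$ to $\tau$ and $\sigma^*$ gives $\|\varsigma_j-\bar\tau_j-\bar\xi_j\|_2=O(n^{-2\alpha})$. By (a) and the product rule, $e_j=S_j/\varsigma_j-1$ satisfies $|e|_\infty\to0$ and $[e]\to0$.

On $I_j$, with $x=n(t-t_{j-1})$, let $w_j(t)=(1-x)(1-\lambda_jx)$. Choose $\lambda_j$ such that $\int_{I_j}\sigma^{*2}w_j=0$. The $\lambda_j$ are uniformly bounded. Define recursively, for $t\in I_j$,
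$$\rho_t=\sigma_t^*\sqrt{1+\omega_jw_j(t)},\qquad Z_j=\frac{\sqrt n}{\varsigma_j}\int_{I_j}\rho\,dW,\qquad M_t^j=\frac{\mathbb E[T_j'(Z_j)\mid\mathcal F_t]}{\varsigma_j},\qquad\sigma_t=\rho_tM_t^j .$$
Here $\omega_1=0$ and $1+\omega_j=(M^{j-1}_{t_{j-1}}/M^j_{t_{j-1}})^2$.

This is not circular. Whatever the $\mathcal F_{t_{j-1}}$-measurable value of $\omega_j$, we have $n\int_{I_j}\rho^2=\varsigma_j^2$. So $Z_j$ is standard normal given $\mathcal F_{t_{j-1}}$, and $M^j_{t_{j-1}}$ does not depend on $\omega_j$. The choice of $\omega_j$ makes $\sigma$ continuous. Since $T_j$ is odd, (4), applied conditionally on $\mathcal F_{t_{j-1}}$, gives the required identity.

By (b), $M_t^j=1+e_j+o(n^{-\alpha})$ uniformly. Hence $|\omega|_\infty\to0$ and $\max_j\|\omega_j\|_2=o(n^{-\alpha})$. Applying (4) to $Q_j'$ gives
$$\|M_t^j-M_{t'}^j\|_2\le K\,|Q''|_\infty\,(n|t-t'|)^{1/2}.$$
The continuous process $J=\sigma/\sigma^*$ therefore satisfies, for $t,t'\in I_j$,
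$$\|J_t-J_{t'}\|_2\le o(n^{-\alpha})(n|t-t'|)^\beta,\qquad\|J_t-1-e_j\|_2=o(n^{-\alpha}).$$
In the first bound we used $\beta\le1/2$ when $Q\ne0$. That bound controls lags up to $1/n$. The second, with $[e]\to0$, controls larger lags. Thus $[J]\to0$ and $|J-1|_\infty\to0$. The product rule applied to $\sigma-\sigma^*=\sigma^*(J-1)$ finishes the proof. ∎

**Lemma 4.** *Let $\max_j\|v_j\|_q\le K_qa$ for all $q$, and let $[\bar\tau v-\bar\xi]\to0$. Let $\psi$ be smooth near zero with $\psi(0)=\psi'(0)=1$. Then $[v]\le K$, and $S=\bar\tau\psi(\tilde v)$ satisfies (a). In particular, this holds for $v=u$.*

*Proof.* Writing $v=(\bar\tau v)/\bar\tau$ and using Hölder's inequality gives $[v]\le K$. Now
$$S-\bar\tau-\bar\xi=\bar\tau\big(\psi(\tilde v)-1-\tilde v\big)+\bar\tau(\tilde v-v)+(\bar\tau v-\bar\xi).$$
The function $v\mapsto\psi(\tilde v)-1-\tilde v$ is bounded by $Kb^2$ and has Lipschitz constant at most $Kb$. So all three terms have vanishing seminorm. Finally, $|S-\bar\tau|_\infty\le Kb$. ∎

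It remains to choose the $T_j$. We compare the laws of $x_j=\sqrt n\,\Delta_j^nX/\bar\tau_j$ conditionally on $\tau$, with bounds uniform in $\tau$. This suffices, because $\tau$ has the same law under both hypotheses. Let $P_0=\mathcal N(0,I_n)$.

### 7.3 Independent volatility

If $\alpha\le1/4$, then $g>1$ and $\|\bar\xi_j\|_2\le Ka=o(n^{-\alpha})$. So $T_j(z)=\bar\tau_jz$ is admissible in Lemma 3. The vector $x$ has law $P_0$ under both hypotheses.

If $\alpha>1/4$, then $g>2/(1+4\alpha)$. Hence $nb^4\to0$, and (10) gives $\operatorname{tr}\Gamma^2\le Kn^2h^{1+4\alpha}\to0$. Take $T_j(z)=\bar\tau_j\sqrt{1+2\tilde u_j}\,z$, which is admissible by Lemma 4.

We use the second moment method, as in Ingster and Suslina (2003). Let $E=\{\max_j|u_j|\le b\}$, and let $\mathsf L$ be the $P_0$-density of the law of $x$ restricted to $E$. Then $\int\mathsf L\,dP_0=\mathbb P(E)\to1$. With an independent copy $(u',E')$,
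$$\int\mathsf L^2dP_0=\mathbb E\Big[1_E1_{E'}\prod_j(1-4u_ju_j')^{-1/2}\Big]\le e^{Knb^4}\,\mathbb Ee^{2\langle u,u'\rangle}=\frac{e^{Knb^4}}{\sqrt{\det(I-4\Gamma^2)}}\to1 .$$
Both laws thus approach $P_0$ in total variation. In both cases $\sigma$ is independent of $W$, which proves (ii) for $\mathcal P^\perp$.

### 7.4 Leverage for $\alpha<1/2$

Now $g>1/(1+2\alpha)>1/2$, so $\theta$ is a negative power of $n$. Put $q_j=1-\tilde u_j$, $x_j^0=Z_j/q_j$ and $\mathcal Y_j=\sigma(\tau,x_1^0,\dots,x_j^0)$. Define
$$\hat u_j=\mathbb E[\tilde u_j\mid\mathcal Y_{j-1}],\quad\hat q_j=1-\hat u_j,\quad\Psi_j(x)=\mathbb E[\Phi(q_jx)\mid\mathcal Y_{j-1}],\quad F_j=\Phi^{-1}\circ\Psi_j .$$
The function $F_j$ is odd. By Rosenblatt's transformation, $(F_j(x_j^0))_j$ has law $P_0$ given $\tau$.

*The transformation is almost linear.* Let $\Delta$ stand for $b^2$ times a power of $\log n$. For small $\nu$ we have $\Delta=o(n^{-\alpha})$, since $g>1/2$. On $|x|\le2\log n$, we have $\varphi(y)\asymp\varphi(x)$ for all $y$ between $(1-2b)x$ and $(1+2b)x$, and $F_j(x)$ lies in this range. In a Taylor expansion in $q_j$ around $\hat q_j$, the linear term has conditional mean zero. Hence
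$$\big|\partial_x^i\big(\Psi_j(x)-\Phi(\hat q_jx)\big)\big|\le\Delta\,\varphi(x),\qquad i=0,1,2 .$$
The mean value theorem shows that $r_j(x)=F_j(x)-\hat q_jx$ is $O(\Delta)$. The identities
$$F_j'=\Psi_j'/\varphi(F_j),\qquad F_j''=\Psi_j''/\varphi(F_j)+F_j\,(F_j')^2$$
then give the same for $r_j'$ and $r_j''$.

Let $\chi_n$ be an even smooth cut-off with uniformly bounded first and second derivatives. It equals one on $|x|\le\log n$ and vanishes for $|x|\ge2\log n$. Take
$$S_j=\bar\tau_j\hat q_j/q_j,\qquad Q_j(z)=\bar\tau_j\,(\chi_nr_j)(z/q_j).$$
Then (b) holds. With probability tending to one, $x_j=F_j(x_j^0)$ for all $j$. So the law of $x$ approaches $P_0$ under both hypotheses. By Lemma 4 with $\psi(v)=1/(1-v)$ and the product rule, (a) follows once we show $[\hat u]\to0$.

*The filter is negligible.* Decompose
$$\hat u_{j+k}-\hat u_j=\mathbb E[\tilde u_{j+k}-\tilde u_j\mid\mathcal Y_{j+k-1}]+\sum_{i=j}^{j+k-1}\big(\mathbb E[\tilde u_j\mid\mathcal Y_i]-\mathbb E[\tilde u_j\mid\mathcal Y_{i-1}]\big).\tag{11}$$
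Let $p_i(x)=q_i\varphi(q_ix)$ and $\bar p_i=\mathbb E[p_i\mid\mathcal Y_{i-1}]$. By Bayes' formula, the $i$th summand equals $\mathbb E[\tilde u_j(p_i(x)/\bar p_i(x)-1)\mid\mathcal Y_{i-1}]$ evaluated at $x=x_i^0$. Its second moment is at most
$$4b^2\,\mathbb E\chi^2(p_i\|\bar p_i)\le Kb^4,$$
by convexity of the $\chi^2$-divergence in its second argument. The summands are orthogonal, and their sum is bounded by $4b$. Since $2\alpha<1$, the sum has $L^2$-norm at most
$$K\min(b,b^2\sqrt k)\le Kb^{1+2\alpha}k^\alpha=Kn^{(1+2\alpha)\nu}\theta^\alpha(k/n)^\alpha=o(1)(k/n)^\alpha .$$

In the first term of (11), we may replace $\tilde u$ by $u$. We then use the argument behind the van Trees inequality (Gill and Levit, 1995). Work conditionally on $\tau$. Let $\zeta=\langle w,u\rangle$ be a linear form, and let $\phi$ be a bounded function of $x^0$. Let $\mathsf s_i$ be the score of $x_i^0$ with respect to $u_i$. Given $u$, the $\mathsf s_i$ are independent and centred, with bounded variance. Gaussian integration by parts and (10) give
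$$|\mathbb E[\zeta\phi]|=|\mathbb E[\phi\,\langle\Gamma w,\mathsf s\rangle]|\le K\|\phi\|_2\,|\Gamma w|\le K\theta^{1/2}\|\phi\|_2\|\zeta\|_2 .$$
Hence $\|\mathbb E[\zeta\mid\mathcal Y_n]\|_2\le K\theta^{1/2}\|\zeta\|_2$. Take $\zeta=u_{j+k}-u_j$, integrate over $\tau$, and use $[u]\le K$. The first term of (11) is then $o(1)(k/n)^\alpha$ as well. Thus $[\hat u]\to0$.

### 7.5 Leverage for $\alpha>1/2$

Here the filter of Section 7.4 is too rough, and we use a smoother, linear feedback. Now both $\theta$ and $nb^4$ are negative powers of $n$. Superscripts $\pm$ refer to $\beta=\alpha\pm\delta$.

*The feedback matrix.* Choose $\vartheta>0$ with $\vartheta^2\operatorname{Var}\bar\xi_j^+=\operatorname{Var}\bar\xi_j^-$. Since $\|\bar\xi_j-\xi_{t_j}\|_2\le Kn^{-\alpha}=o(a)$, we have $\vartheta\to1$. Redefine $u_j^+=\vartheta\bar\xi_j^+/\bar\tau_j$. The covariances $\Gamma^\pm$ of $u^\pm$ still satisfy (10). Put
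$$d_k=\operatorname{Cov}(\bar\xi^-_j,\bar\xi^-_{j+k})-\vartheta^2\operatorname{Cov}(\bar\xi^+_j,\bar\xi^+_{j+k}),\qquad d_k^\circ=d_k1_{\{k\ge1\}},\qquad M_{ji}=\frac{2d^\circ_{j-i}}{\bar\tau_i\bar\tau_j}.$$
The matrix $M$ is strictly lower triangular. Since $d_0=0$,
$$M+M^\top=2(\Gamma^--\Gamma^+),\qquad|d_k|\le K\min\{a^2,(|k|/n)^{2\alpha}\}.\tag{12}$$

The $d_k$ are the Fourier coefficients of a difference $\phi^--\phi^+$ of two spectral densities, each bounded by $K\theta$. Using $(\phi^--\phi^+)^2\le K\theta(\phi^-+\phi^+)$ and Parseval's identity,
$$\sum_id_i^2\le K\theta a^2,\qquad\sum_i(d_{i+k}-d_i)^2\le K\theta(k/n)^{2\alpha}.$$
We also have $\sum_{i=1}^kd_i^2\le K\theta(k/n)^{2\alpha}$. For $k\le nh$ this follows from (12), and for $k>nh$ from the first bound above. Therefore
$$\sum_i(d^\circ_{i+k}-d^\circ_i)^2\le K\theta(k/n)^{2\alpha}.\tag{13}$$
The entries of $M$ are $O(a^2)$, and its rows and columns have length $O(a)$. The $L^1$-bound for the Dirichlet kernel gives $\|M\|\le K\theta\log n\le1$.

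*The two models.* In both we take $T_j(z)=\bar\tau_j(1-2\tilde v_j)^{-1/2}z$, and we write $y_j=(x_j^2-1)/2$. The sequence $v$ is
$$v^+=u^++M\eta\quad\text{with }\eta_j=y_j-\tilde v_j^+,\qquad\qquad v^-=u^-+M\eta^- .$$
The first definition is recursive. In the second, $\eta^-\sim\mathcal N(0,I/2)$ is $\mathcal F_0$-measurable and independent of the other variables. Thus $v^-\sim\mathcal N(0,\Sigma)$ with $\Sigma=\Gamma^-+MM^\top/2$, and $\Sigma_{jj}\le Ka^2$.

In the first model, $\eta=\epsilon+\epsilon'+\epsilon''$, where
$$\epsilon_j=\frac{Z_j^2-1}2,\qquad\epsilon_j'=\frac{2\tilde v_j^+\epsilon_j}{1-2\tilde v_j^+},\qquad\epsilon_j''=\frac{2(\tilde v_j^+)^2}{1-2\tilde v_j^+}.$$
The $\epsilon_j'$ are martingale differences of order $b$ in every $L^q$, and $|\epsilon''|\le K\sqrt n\,b^2\to0$. Hence $\|\langle w,\eta\rangle\|_2\le K|w|$ for every vector $w$, and the same holds for $\eta^-$. Together with (13) and $\vartheta\to1$, this gives $[\bar\tau v^\pm-\bar\xi^\pm]\to0$.

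**Lemma 5.** *Given $\tau$, let $v=\zeta+A\eta$. Here $\zeta$ is a centred Gaussian vector independent of $Z$, whose covariance has norm $O(1)$ and diagonal $O(a^2)$. The matrix $A$ has norm $O(1)$, rows of length $O(a)$ and entries $O(a^2)$. Then $\max_j\|v_j\|_q\le K_qa$ for all $q$, and $\sum_jv_j^3\to0$ in probability.*

*Proof.* Write $v=v^0+e$ with $v^0=\zeta+A\epsilon$. Burkholder's inequality and Cauchy–Schwarz give $\|v_j^0\|_q+\|e_j\|_q\le K_qa$ and $\mathbb E|e|^2\le Knb^4$. Consequently
$$\mathbb E\Big|\sum_jv_j^3-\sum_j(v_j^0)^3\Big|\le K\sqrt n\,b^2\cdot\sqrt n\,a^2\to0 .$$
The mean of $\sum_j(v_j^0)^3$ is $\mathbb E[\epsilon_1^3]\sum_{j,i}A_{ji}^3=O(na^4)$. By the Gaussian Poincaré inequality, its variance is at most
$$K\,\mathbb E\Big[(1+\max_iZ_i^2)\sum_j(v_j^0)^4\Big]\le Kna^4\log n\to0.\qquad∎$$

Lemma 5 applies to $v^+$. By Lemma 4, both models are therefore admissible in Lemma 3.

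*Comparison of the laws.* Fix $\epsilon_0>0$ and put
$$\mathcal G=\Big\{v:\ \max_j|v_j|\le b,\ \Big|\sum_jv_j^3\Big|\le\epsilon_0\Big\},\qquad\mathcal L(v,y)=\exp\big(2\langle v,y\rangle-|v|^2\big).$$
Given the $\mathcal F_0$-measurable variables, the $P_0$-density of $x$ in either model is $\prod_j(1-2\tilde v_j)^{1/2}e^{\tilde v_jx_j^2}$. For $v\in\mathcal G$, this equals
$$\mathcal L(v,y)\exp\Big(-\tfrac43\sum_jv_j^3+O(nb^4)\Big),\tag{14}$$
which is within a factor $e^{\pm2\epsilon_0}$ of $\mathcal L(v,y)$.

Let $v(u,y)$ solve $v=u+M(y-v)$. If $v^+\in\mathcal G$, then $v^+=v(u^+,y)$. We have $y-v(u,y)=(I+M)^{-1}(y-u)$ and $\det(I+M)=1$. So $\pi^{-n/2}e^{-|y|^2}\mathcal L(v(u,y),y)$ is the density at $y$ of $\mathcal N(u,(I+M)(I+M)^\top/2)$. By (12),
$$\Gamma^++\tfrac12(I+M)(I+M)^\top=\Sigma+\tfrac12I .$$
Averaging over $u^+$ and over $v^-$ therefore gives, for every fixed $y\in\mathbb R^n$,
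$$\mathbb E\,\mathcal L(v(u^+,y),y)=\mathbb E\,\mathcal L(v^-,y)=:\bar{\mathcal L}(y).\tag{15}$$

Reweighting the law of $v^-$ by $\mathcal L(\cdot,y)/\bar{\mathcal L}(y)$ yields
$$\Pi_y=\mathcal N(A_0y,A_0/2),\qquad A_0=2\Sigma(I+2\Sigma)^{-1}.$$
Since $0\preceq A_0\preceq I$ and $A_0\preceq2\Sigma$, the entries of $A_0$ are $O(a^2)$ and its rows have length $O(a)$.

In the first model, draw $v'=A_0y+w$ from $\Pi_y$, with an independent $w\sim\mathcal N(0,A_0/2)$. On $\{v^+\in\mathcal G\}$ we have $y=u^++(I+M)\eta$, so that
$$v'=(A_0u^++w)+A_0(I+M)\eta .$$
The right-hand side meets the conditions of Lemma 5. Hence both $v^+$ and $v'$ lie in $\mathcal G$ with probability tending to one. For every Borel set $E$, (14) and (15) now give
$$\begin{aligned}\mathbb P^+(x\in E)&\le o(1)+e^{2\epsilon_0}\int_E\bar{\mathcal L}(y)\,\Pi_y(\mathcal G)\,dP_0\\&=o(1)+e^{2\epsilon_0}\int_E\mathbb E\big[\mathcal L(v^-,y)1_{\mathcal G}(v^-)\big]\,dP_0\\&\le o(1)+e^{4\epsilon_0}\,\mathbb P^-(x\in E).\end{aligned}$$
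The $o(1)$ term is uniform in $E$ and $\tau$, and $\epsilon_0$ is arbitrary. So the total variation distance tends to zero. This proves (ii) for $\mathcal P$ and completes the proof of Theorem 2. ∎
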